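# Which DECLARE Patterns Can Be Nested? A Dichotomy for Pastification and Reactive Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive synthesis for DECLARE takes singly exponential time because its 18 patterns, applied to actions, have small pure past equivalents. We ask what happens when the arguments of a pattern are Boolean combinations of actions and further patterns. We answer this for simple traces, where exactly one action occurs at a time, and for any fixed nesting depth. First, we identify 224 of the 324 pairs of an outer and an inner pattern that can be combined freely while keeping a polynomial-time translation into pure past formulas with shared subformulas. Synthesis then remains singly exponential. Second, each of the other 100 pairs forces an exponential translation and makes realizability 2EXPTIME-complete, already at depth two. Third, over general traces all 324 pairs force an exponential translation. Notably, `alt-succession` can safely be an outer pattern, although neither of its two conjuncts can. We prove this by carrying out Gaussian elimination inside a pure past formula.

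## 1 Introduction

Reactive synthesis asks for a controller that enforces a specification against every behaviour of an environment. For linear temporal logic over finite traces (LTLf), the associated decision problem, realizability, is 2EXPTIME-complete [8]. Pure past formulas have deterministic automata of singly exponential size [7]. A polynomial translation into pure past form, called a *pastification*, therefore saves one exponential.

Geatti, Montali and Rivkin [11] obtained this saving for DECLARE, a language for business processes whose models are conjunctions of patterns from a fixed catalogue. Their synthesis game produces *simple* traces, with one action per instant. Their pastification does not use this fact: the patterns are translated one at a time, over general traces.

That method relies on patterns not being nested. Yet it is natural to let an action activate a whole submodel, or to exempt a case from one constraint when it satisfies another. Scopes [9] and metaconstraints [6] serve similar needs. *Which patterns can be nested inside which without losing the exponential saving, and do simple traces help?* To our knowledge, this question has not been considered. We give three results.

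First, we call a pair of an outer and an inner pattern *tame* if

- the outer pattern is neither `alt-response` nor `alt-precedence`, and
- the inner pattern is none of `precedence`, `succession`, `alt-precedence`, `alt-succession`.

Over simple traces, formulas of fixed depth that use only tame pairs can be pastified in polynomial time. We allow subformulas to be shared. This is the relevant size measure for the symbolic automata of [11], although that paper counts symbols.

Second, allowing any other pair makes pastification exponential and realizability 2EXPTIME-complete.

Third, both hypotheses of the positive result are needed. Over general traces every pair causes an exponential blowup. Over simple traces the degree of the polynomial must grow linearly with the depth.

Polynomial pastifications were known for unnested DECLARE [11] and for formulas that look a bounded distance ahead [5,14]. For positive formulas built from *tomorrow* and *eventually*, a singly exponential one is known [2], together with an exponential lower bound for targets without binary temporal operators [12]. Pastification through automata decompositions, with and without sharing, is studied in [3]. Games with unrestricted nesting of *eventually* and *globally* are 2EXPTIME-complete over infinite traces [1]. The effect of simple traces on satisfiability is studied in [10].

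Our proofs use several earlier ideas.

- The landmarks of Section 4 are the turtle programs, or rankers, of two-variable logic [16,18].
- Keeping only a basis of a family of polynomial equations is a known sparsification technique [13].
- The contrast between `alt-succession` and its conjuncts parallels that between the monoids $BA_2$ and $U$ in the theory of programs over monoids [17].
- The lower bounds adapt the list-and-query language of [4] and the customary use of the environment as a verifier in hardness proofs for synthesis (see [15]).

The main new ingredient is Lemma 5. The equations we need involve counts modulo 3, which no LTLf formula can compute. The lemma gives a pure past substitute that is correct whenever it matters.

Section 2 gives the background, and Section 3 defines nested DECLARE and states the dichotomy. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

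## 2 Background

### 2.1 Temporal logic and realizability

Let $\Sigma$ be a finite set of actions. A *general trace* is a word in $(2^\Sigma)^+$, and a *simple trace* is a word in $\Sigma^+$. Positions are numbered from 0.

We use the standard operators. The formulas $X\chi$ and $Y\chi$ say that the next, respectively previous, position exists and satisfies $\chi$. Until ($U$) and since ($S$) are non-strict. We set $F\chi=\top U\chi$, $G\chi=\neg F\neg\chi$, $\chi W\chi'=(\chi U\chi')\vee G\chi$ and $H\chi=\neg(\top S\neg\chi)$.

The *length* of a formula is its number of symbols. Its *size* $|\varphi|$ is its number of distinct subformulas. Formulas are represented as directed acyclic graphs.

A *pastification of $\varphi$ over simple traces* is a pure past formula that holds at the last position of a simple trace exactly when $\varphi$ holds at the first. Pastifications over general traces are defined likewise.

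Following [11], partition $\Sigma$ into actions of Environment and actions of Controller. The players alternate, each appending one of their own actions, and Environment starts. A formula is *realizable* if Controller has a strategy under which every play has a nonempty finite prefix satisfying it.

The truth values of the subformulas of a pure past formula can be updated deterministically from one position to the next. This has two consequences.

**Fact 1.** From a pastification of size $s$ over simple traces one obtains a DFA with at most $2^s+1$ states. Adding a turn bit and solving a reachability game decides realizability and yields a strategy, in time $2^{O(s)}\cdot\mathrm{poly}(|\Sigma|)$.

**Fact 2.** Suppose that $T$ traces are pairwise *separated* by $\varphi$: for any two, some common extension makes exactly one of them satisfy $\varphi$. Then every pastification of $\varphi$ over that kind of trace has size at least $\log_2T$.

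### 2.2 The DECLARE patterns

Table 1 lists the catalogue of [11]. We call the first 13 patterns *until-free*.

| Pattern $P$ | Meaning of $P(p)$ or $P(p,q)$ | $F^P\chi$ |
|---|---|---|
| `existence` | $Fp$ | $P(\chi)$ |
| `absence2` | $\neg F(p\wedge XFp)$ | $\neg P(\chi\vee\mathit{end})$ |
| `choice` | $Fp\vee Fq$ | $P(\chi,\bot)$ |
| `exc-choice` | $(Fp\vee Fq)\wedge\neg(Fp\wedge Fq)$ | $P(\chi,\bot)$ |
| `resp-existence` | $Fp\to Fq$ | $P(\top,\chi)$ |
| `coexistence` | $Fp\leftrightarrow Fq$ | $P(\top,\chi)$ |
| `not-coexistence` | $\neg(Fp\wedge Fq)$ | $\neg P(\chi,\top)$ |
| `response` | $G(p\to Fq)$ | $\neg P(\chi,\bot)$ |
| `neg-succession` | $G(p\to\neg Fq)$ | $\neg P(\chi,\top)$ |
| `chain-response` | $G(p\to Xq)$ | $\neg P(\chi,\bot)$ |
| `chain-precedence` | $G(Xq\to p)$ | $\neg P(\neg\chi,\top)$ |
| `chain-succession` | $G(p\leftrightarrow Xq)$ | $\neg P(\chi,\bot)$ |
| `neg-chain-succession` | $G(p\to\neg Xq)\wedge G(q\to\neg Xp)$ | $\neg P(\chi,\top)$ |
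| `precedence` | $\neg q\,W\,p$ | $\neg P(\bot,\chi)$ |
| `succession` | `response` $\wedge$ `precedence` | $\neg P(\chi,\bot)$ |
| `alt-response` | $G(p\to X(\neg p\,U\,q))$ | $\neg P(\chi,\bot)$ |
| `alt-precedence` | $(\neg q\,W\,p)\wedge G(q\to\neg X\neg(\neg q\,W\,p))$ | $\neg P(\bot,\chi)$ |
| `alt-succession` | `alt-response` $\wedge$ `alt-precedence` | $\neg P(\chi,\bot)$ |

*Table 1. The patterns. The last column is used in Section 5.*

## 3 Nested DECLARE

**Definition 1.** *Nested DECLARE formulas* are built from actions, $\top$ and $\bot$ by Boolean connectives and by applying patterns to formulas. Their meaning is given by substitution in Table 1. The *depth* of a formula is the largest number of patterns on a branch of its syntax tree.

A formula *uses the pair* $(P,Q)$ if an occurrence of $Q$ lies in an argument of an occurrence of $P$, with only Boolean connectives in between. For a set $R$ of pairs, $\mathrm{DECLARE}(R,d)$ consists of the formulas of depth at most $d$ that use only pairs in $R$.

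The assume-guarantee specifications $\varphi_E\to\varphi_C$ of [11] belong to $\mathrm{DECLARE}(\emptyset,1)$. There are $16\cdot14=224$ tame pairs.

*Example.* A warehouse handles products $1,\dots,m$. A pick counts if the product is not cancelled afterwards, and picks that count must alternate with packing:

$$\texttt{alt-succession}\Big(\bigvee_i\big(\mathit{pick}_i\wedge\neg\texttt{existence}(\mathit{cancel}_i)\big),\ \mathit{pack}\Big).$$

A monitor does not know which of the $2^m$ sets of products will turn out to count. Nevertheless, the only pair used is tame, so the next theorem gives a monitor with polynomially many bits.

**Theorem 1.** *Fix a set $R$ of pairs and a depth $d\ge2$. Write $n=|\varphi|+|\Sigma|$.*

1. *If all pairs in $R$ are tame, then a pastification over simple traces of any $\varphi\in\mathrm{DECLARE}(R,d)$ can be computed in time $n^{O(d)}$. Realizability and synthesis take time $2^{n^{O(d)}}$.*
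2. *Otherwise, for each $m\geq 1$, $\mathrm{DECLARE}(R,2)$ contains a formula of length $O(m)$, over $O(m)$ actions, whose pastifications over simple traces have size at least $2^m$. Realizability for $\mathrm{DECLARE}(R,d)$ is 2EXPTIME-complete.*
3. *Over general traces, the size lower bound of item 2 holds for every nonempty $R$.*

## 4 Efficient Pastification for Tame Nesting

We cut the trace into polynomially many segments, on each of which every argument of a pattern acts as a set of letters. These sets depend on the future. We therefore summarize each segment in a way that works for all possible sets, and evaluate the formula at the last position.

### 4.1 A normal form

A *marked trace* has, at each position, exactly one *letter* from a set $\Gamma$ and any number of *marks* from a set $M$. *Core formulas* are given by

$$\psi::=a\mid\neg\psi\mid\psi\wedge\psi\mid F\psi\mid XF\psi\mid Fg\mid XFg\qquad(a\in\Gamma,\ g\in M).$$

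A core formula is *temporal* if it begins with $F$ or $X$. Its *rank* is its nesting depth of $F$ and $X$.

Take $\Gamma=\Sigma\times(\Sigma\cup\{\dashv\})$, where $\dashv$ is a new symbol, and let $M$ be a finite set of pure past formulas. For a simple trace $w=w_0\cdots w_N$, put $w_{N+1}={\dashv}$. The marked trace $\hat w$ has at each position $i\le N$ the letter $(w_i,w_{i+1})$ and the marks that hold at position $i$ of $w$.

**Lemma 1.** *Let $\chi$ have depth at most $d$. Suppose that each pattern in $\chi$ is until-free or is an `alt-response` with propositional arguments. In polynomial time one can compute $M$ and a core formula of rank at most $3d$ that, for every simple trace $w$, holds at the same positions of $\hat w$ as $\chi$ does in $w$.*

*Proof.* For propositional $\alpha,\beta$, introduce the mark $g=\alpha\wedge\neg\beta\wedge Y(\neg\beta\,S\,\alpha)$. At every position,

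$$\texttt{alt-response}(\alpha,\beta)\ \equiv\ \neg F\big(\alpha\wedge(XFg\vee\neg XF\beta)\big).$$

Indeed, an $\alpha$-position $i$ violates the pattern exactly when no $\beta$ follows it, or the next position satisfying $\alpha\vee\beta$ satisfies $\alpha\wedge\neg\beta$. In the second case that position carries $g$. Conversely, if $i$ satisfies $\alpha$ and some $j>i$ carries $g$, then the last $\alpha$-position before $j$ is a violation, and it is at least $i$.

Every pattern is now a Boolean combination of formulas beginning with $F$, within which $X$ is applied only to an $F$-formula or to an argument. Distribute $X$ over the Boolean connectives of the arguments, using $X\top\equiv XF\top$ and $X\neg\theta\equiv XF\top\wedge\neg X\theta$. Finally, for each action $a$, write $a$ and $Xa$ as disjunctions of letters of $\Gamma$. Each pattern adds at most 3 to the rank, and each subformula gives rise to at most one shifted copy. ∎

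**Lemma 2.** *From a pure past formula $\Psi$ over $\Gamma\cup M$ one can compute, in polynomial time, a pure past formula that holds at the end of $w$ exactly when $\Psi$ holds at the end of $\hat w$.*

*Proof.* We use two translations, both commuting with Boolean connectives. The first is

$$\tau(a,b)=Ya\wedge b,\quad \tau g=Yg,\quad\tau(Y\chi)=Y(\tau\chi\wedge Y\top),\quad\tau(\chi S\chi')=\tau\chi\,S\,(\tau\chi'\wedge Y\top).$$

By induction, $\hat w,i\models\chi$ iff $w{\dashv},i+1\models\tau\chi$. The second is

$$a^*=\bot\ \ (a\in\Sigma),\quad {\dashv^*}=\top,\quad(Y\chi)^*=\chi,\quad(\chi S\chi')^*=\chi'^*\vee(\chi^*\wedge(\chi S\chi')).$$

By induction, $w{\dashv},N+1\models\chi$ iff $w,N\models\chi^*$. Take $(\tau\Psi)^*$ and replace the remaining occurrences of $\dashv$ by $\bot$. ∎

### 4.2 Landmarks

Consider a marked trace with last position $N$. A *label* is an element of $\Lambda=\Gamma\cup M\cup\{\bot\}$, where no position carries $\bot$. Let $\mathrm{prev}_c(i)$ be the largest $j<i$ carrying $c$, or $-1$ if there is none. Define

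$$L_0=\{N\},\qquad L_{r+1}=L_r\cup\{\mathrm{prev}_c(i): i\in L_r,\ c\in\Lambda,\ \mathrm{prev}_c(i)\ge0\}.$$

The next lemma is where having one letter per position is essential.

**Lemma 3.** *The set of positions satisfying a temporal core formula of rank at most $r$ is empty or equals $[0,\lambda]$ for some $\lambda\in L_r$.*

*Proof.* We use induction on $r$, and assume that the set is nonempty.

For $Fg$, the last position carrying $g$ is $N$ or $\mathrm{prev}_g(N)$.

For $X\theta$, the formula $\theta$ holds exactly on $[0,\lambda]$ for some $\lambda\in L_{r-1}$. So $X\theta$ holds exactly on $[0,\lambda-1]$, and $\lambda-1=\mathrm{prev}_a(\lambda)$ for the letter $a$ at $\lambda-1$.

For $F\psi$, let $i$ be the last position satisfying $\psi$, and let $a$ be its letter. Let $j$ be the least element of $L_{r-1}$ with $j\ge i$. The formula $\psi$ is a Boolean combination of letters and temporal formulas of rank at most $r-1$. By induction, the latter are constant on $[i,j]$. Any position in $(i,j]$ with letter $a$ would therefore satisfy $\psi$. Hence $i=j$ or $i=\mathrm{prev}_a(j)$. ∎

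Fix $t=3d$. The elements $\lambda_1<\dots<\lambda_K=N$ of $L_t$ are the *landmarks*. With $\lambda_0=-1$, the intervals $(\lambda_{s-1},\lambda_s]$ are the *segments*. By Lemma 3, every temporal core formula of rank at most $t$ is constant on each segment.

**Lemma 4.** *Given a list $\mathcal S$ of pure past formulas, one can compute another such list, in time polynomial in $|\Lambda|^t$ and the size of $\mathcal S$, whose truth values at $N$ determine in polynomial time:*

- *the number $K$, and the values of $\mathcal S$ at $\lambda_1,\dots,\lambda_K$;*
- *labels $c_1,\dots,c_K$ with $\lambda_{s-1}=\mathrm{prev}_{c_s}(\lambda_s)$.*

*Proof.* An *address* is a sequence of at most $t$ labels. It denotes the position reached from $N$ by applying the corresponding maps $\mathrm{prev}_c$ in order, provided that none returns $-1$. The denoted positions are exactly the landmarks.

The formula $\langle c\rangle\chi=Y(\neg c\,S\,(c\wedge\chi))$ holds at $i$ iff $\mathrm{prev}_c(i)\ge0$ and $\chi$ holds there. By iterating this construction, we can read at $N$ the value of $\chi$ at any address. We do so for all addresses, and for every $\chi$ that belongs to $\mathcal S$ or has the form $Y(\neg c'\,S\,c)$. The latter formula holds at $i$ iff $\mathrm{prev}_c(i)\ge\max(0,\mathrm{prev}_{c'}(i))$. At each denoted position we thus know the order of the values $\mathrm{prev}_c$, and which of them are $-1$.

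It remains to sort the addresses, which we do from right to left. Suppose that we have *placed* all addresses denoting $\lambda_s,\dots,\lambda_K$. Initially, only the empty address is placed. Call an address $\pi c$ *pending* if $\pi$ is placed and $\pi c$ is not. If $\pi$ denotes $\lambda\ge\lambda_s$, then $\mathrm{prev}_c(\lambda)<\lambda_s$, and so $\mathrm{prev}_c(\lambda)=\mathrm{prev}_c(\lambda_s)$. We can therefore compare all pending addresses using the information at $\lambda_s$.

Every unplaced address has a pending prefix, and extending an address moves strictly left. If no pending address denotes a position, then $s=1$ and we take $c_1=\bot$. Otherwise the addresses denoting $\lambda_{s-1}$ are exactly the pending addresses $\pi c$ that maximize $\mathrm{prev}_c(\lambda_s)$. We place them and take any such $c$ as $c_s$. ∎

### 4.3 Linear algebra in the past

The *$c$-factor at $i$* is the word of letters at positions $(\mathrm{prev}_c(i),i]$. By Lemma 4, every segment is such a factor. Cutting the trace after each occurrence of $c$ divides it into *$c$-blocks*, and the $c$-factor at $i$ is the part of the current block up to $i$. The operators

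$$Y_c\chi=Y(\neg c\wedge\chi),\qquad O_c\chi=(Y\neg c)\,S\,\chi$$

express *yesterday* and *once* within the current block.

A *signal* is a tuple of pure past formulas, viewed as a bit string at each position. We encode elements of $\mathbb F_3$ by two bits, with $00$ for zero, and apply logical operators to signals bitwise. Since subformulas are shared, any Boolean circuit can be applied to signals. In particular, a polynomial-time function of signals is a signal, at the cost of polynomially many *additional* subformulas.

**Storing a basis.** Let $z$ be a signal with values in $\mathbb F_3^D$, and let $c$ be a label. For $r=1,\dots,D$ define

$$\nu_r=[\,z\notin\mathrm{span}(b_1,\dots,b_{r-1})\,],\qquad e_r=\nu_r\wedge\neg Y_cO_c\nu_r,\qquad b_r=O_c(e_r\wedge z).\tag{1}$$

The formula $e_r$ holds at most once in each $c$-block. The signal $b_r$ is zero before that position, and from then on keeps the value that $z$ had there.

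Consider the span of the values of $z$ so far in the block, including the current one. By induction on $r$, $e_r$ holds exactly when its dimension reaches $r$. Indeed, until then $b_1,\dots,b_{r-1}$ span it, so $\nu_r$ is false, and at that position $\nu_r$ is true. Thus the nonzero $b_r$ always form a basis of this span.

**Counting.** A *weighting* is a vector $x\in\{-1,0,1\}^\Gamma$. For a word $f$, let $x(f)$ be the sum of the weights along $f$. We say that $x$ *alternates on $f$* if the nonzero weights along $f$ alternate in sign. In that case $x$ also alternates on every factor of $f$.

A linear form $\ell$ over $\mathbb F_3$ *represents* $f$ if $\ell(x)\equiv x(f)\pmod 3$ for every weighting $x$ that alternates on $f$. The letter counts of $f$ modulo 3 give such a form, but they are not definable in LTLf. We construct a definable one. Forms are encoded by their coefficients, and $u$ denotes the signal whose value is the form $x\mapsto x_a$ when the current letter is $a$.

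**Lemma 5.** *In time polynomial in $|\Lambda|$ one can construct signals $\ell^c$, for $c\in\Lambda$, such that $\ell^c$ represents the $c$-factor at every position.*

*Proof.* For $j=0,\dots,|\Gamma|$ we construct signals $\ell^{c,j}$ that are correct whenever the $c$-factor has at most $j$ distinct letters. Then we take $\ell^c=\ell^{c,|\Gamma|}$. Since $c$-factors are nonempty, $\ell^{c,0}=0$ will do.

*Construction.* Let $j\ge1$ and fix $c$. Define the signal $z=(z_a)_{a\in\Gamma}$, of dimension $D=|\Gamma|(|\Gamma|+1)$, by

$$z_a=\begin{cases}(0,0)&\text{if }\neg O_ca,\\(1,0)&\text{if the current letter is }a,\\(1,\ell^{a,j-1})&\text{otherwise.}\end{cases}$$

The first component of $z_a$ is a scalar and the second is a form. Let $e_r,b_r$ be given by (1). Put $h_0=0$ and, for $r=1,\dots,D$,

$$\mu_r=O_c\big(e_r\wedge(Y_ch_{r-1}+u)\big),\qquad h_r=\sum_{s\le r}\kappa_s\mu_s\quad\text{where}\quad z=\sum_{s\le r}\kappa_sb_s.$$

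The coefficients $\kappa_s$ are computed by Gaussian elimination, with $\kappa_s=0$ whenever $b_s=0$. If they do not exist, then $h_r=0$. Set $\ell^{c,j}=h_D$.

These definitions are acyclic, and each pair $(c,j)$ adds polynomially many subformulas. Before $e_r$ holds in a block, we have $b_r=\dots=b_D=0$ and hence $h_{r-1}=h_D$. So when $e_r$ holds, $\mu_r$ stores $u$ plus the previous value of $h_D$, or just $u$ at the start of a block.

*Correctness.* Let $f$ be a $c$-factor with at most $j$ distinct letters, and let $x$ alternate on $f$. For a position $i$ of $f$, let $f_i$ be the prefix of $f$ ending at $i$, and let $z(i)$ be the value of $z$ there. We claim that some linear map $\Phi:\mathbb F_3^D\to\mathbb F_3$ satisfies

$$\Phi(z(i))\equiv x(f_i)\quad\text{for all positions } i\text{ of }f.\tag{2}$$

If $x$ vanishes on all letters of $f$, take $\Phi=0$. Otherwise let $a$ be the first letter of $f$ with $x_a\ne0$. Prefixes without $a$ have sum 0. By alternation, every prefix ending in $a$ has sum $x_a$. Any other prefix $f_i$ consists of a prefix ending in $a$, followed by the $a$-factor at $i$. This factor omits $a$, so it has at most $j-1$ distinct letters and is represented by $\ell^{a,j-1}$. Hence (2) holds for the map $\Phi(z)=\xi x_a+\ell(x)$, where $z_a=(\xi,\ell)$.

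We now show, by induction on the positions $i$ of $f$, that

$$\mu_s(x)=\Phi(b_s)\text{ for all }s,\qquad h_D(x)\equiv x(f_i).$$

The signals $\mu_s$ and $b_s$ are zero until $e_s$ holds, and change only then. If $e_s$ holds at $i$, the induction hypothesis and (2) give $\mu_s(x)\equiv x(f_i)\equiv\Phi(z(i))=\Phi(b_s)$. This proves the first assertion. Since $z(i)$ lies in the span of the $b_s$,

$$h_D(x)=\sum_s\kappa_s\mu_s(x)=\sum_s\kappa_s\Phi(b_s)=\Phi(z(i))\equiv x(f_i).\qquad∎$$

The map $\Phi$ depends on $x$, but the construction does not. This is what allows the weighting to be chosen after the factor has been read.

**Lemma 6.** *In time polynomial in $|\Lambda|$ one can construct, for each label $c$, a signal whose value determines the following in polynomial time, where $f$ is the current $c$-factor:*

*(a) the letters of $f$, in order of first occurrence;*

*(b) for any weighting $x$ and any $y\in\{0,1\}$, whether $y+x(f')\in\{0,1\}$ for all prefixes $f'$ of $f$, and if so the value $y+x(f)$.*

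*Proof.* For (a), include the formulas $O_ca$ and $O_c(a\wedge\neg O_ca')$ for all letters $a\ne a'$.

For (b), let $v=Y_c\ell^c+u$. At each position consider the polynomial

$$(y+v(x))\,(y+v(x)-1)$$

over $\mathbb F_3$, in the variables $y$ and $x_a$. Its coefficients form a signal of dimension $O(|\Gamma|^2)$. Include the basis (1) of this signal, together with $\ell^c$. The basis polynomials vanish at $(x,y)$ iff the polynomials of all positions of $f$ do.

Suppose that all partial sums before position $i$ lie in $\{0,1\}$. Then $x$ alternates on the prefix before $i$, so at $i$ we have $v(x)\equiv x(f_i)$. The integer $y+x(f_i)$ lies in $\{-1,0,1,2\}$, and the polynomial at $i$ vanishes iff this integer is 0 or 1. By induction on $i$, all the polynomials vanish iff all partial sums lie in $\{0,1\}$. In that case $x$ alternates on $f$, and $y+x(f)$ is determined by its residue $y+\ell^c(x)$. ∎

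### 4.4 A singly exponential synthesis algorithm

*Proof of Theorem 1(1).* Pastification commutes with Boolean connectives, so we may assume that $\varphi$ is an action or begins with a pattern. By tameness, `alt-response` and `alt-precedence` have only propositional arguments, and every inner pattern is until-free or an `alt-response`.

If $\varphi=\texttt{alt-precedence}(\alpha,\beta)$, it says that each $\beta$-position has an $\alpha$ at or before it, and strictly after any earlier $\beta$. A pastification is
$$H\big(\beta\to(\alpha\vee Y(\neg\beta\,S\,(\alpha\wedge\neg\beta)))\big).$$

A `succession` splits into its two conjuncts. By Lemmas 1 and 2, it remains to pastify three kinds of formulas over marked traces: a core formula $\psi$, $\texttt{precedence}(\psi_1,\psi_2)$, and $\texttt{alt-succession}(\psi_1,\psi_2)$. Here $\psi,\psi_1,\psi_2$ are core formulas of rank at most $t$.

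Apply Lemma 4 to the list consisting of all labels and the signals of Lemma 6. We describe a polynomial-time algorithm that evaluates the formula from the resulting $n^{O(d)}$ truth values. Its Boolean circuit, applied to the formulas of Lemma 4, is the required pastification.

The algorithm first evaluates all core subformulas at all landmarks, bottom-up. For a subformula $F\theta$, Lemma 3 shows that the last position satisfying $\theta$, if any, is a landmark. So $F\theta$ holds at $\lambda_s$ iff $\theta$ holds at some $\lambda_{s'}$ with $s'\ge s$. For $XF\theta$ the condition is $s'>s$. Temporal subformulas are constant on segments. On each segment, the value of every core subformula is therefore a known function of the current letter.

A core formula can now be evaluated at position 0, since Lemma 6(a) supplies the first letter.

Call a position *active* if it satisfies $\psi_1\vee\psi_2$. The `precedence` formula holds iff the first active position, if there is one, satisfies $\psi_1$. This is decided by scanning the segments with Lemma 6(a).

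The `alt-succession` formula adds two conditions:

- after each $\psi_1$-position, the next active position exists and satisfies $\psi_2$;
- after each $\psi_2$-position, the next active position, if any, satisfies $\psi_1$.

A position satisfying both arguments would have to be followed by another such position, which is impossible in a finite trace. The algorithm uses Lemma 6(a) to reject if there is one.

Otherwise, on each segment, give weight $1$ to the occurring letters that satisfy $\psi_1$, weight $-1$ to those that satisfy $\psi_2$, and weight 0 to the rest. The pattern holds iff all partial sums along the trace lie in $\{0,1\}$ and the total is 0. Lemma 6(b) decides this segment by segment, starting from $y=0$.

The construction takes time $n^{O(d)}$. Fact 1 gives the bound for realizability and synthesis. ∎

Applying the automaton construction of [11] to this pastification gives a symbolic DFA with $n^{O(d)}$ state variables, whose transition functions are circuits of size $n^{O(d)}$.

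## 5 Lower Bounds

A trace is *terminated* if the action $\mathit{end}$ occurs at its last position and nowhere else. Suppose that $\chi$ is false at the last position of such a trace. Substitution in Table 1 shows that, for every pattern $P$, the formula $F^P\chi$ is equivalent to $F\chi$ at every position. Below, a set of actions used as a formula stands for its disjunction.

### 5.1 Looking up a record

Fix a pair $(P,Q)$ that is not tame, and $m\ge1$. A *record* with value $v\in\{0,1\}^m$ is a word

$$o\ \ a_{1,v_1}\cdots a_{m,v_m}\ \ \#\ \ a'_{1,v_1}\cdots a'_{m,v_m}\ \ \mathit{close},$$

where $o$ belongs to a fixed set $A_0$ of *openers*. Let $A_0,\dots,A_{2m+2}$ be the disjoint sets of actions that can appear at the successive places of a record. We also use *query actions* $r_1,\dots,r_m$.

A simple trace is *well formed* if it is terminated, its projection to $\bigcup_iA_i$ is a nonempty sequence of records, and all query actions come after all records. Further actions may be interleaved.

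A *query formula* is a Boolean combination of the formulas $\rho_i=F^Qr_i$. On a well-formed trace, it has the same value at position 0 and at all positions of records. A *filter* is a Boolean combination of formulas $F^QB$ with $B\subseteq A_0$. It *selects* the records at whose $\#$ it holds.

**Lemma 7.** *For query formulas $\theta=(\theta_1,\dots,\theta_m)$ and a filter $\eta$, there is a formula $\mathrm{Look}(\theta,\eta)\in\mathrm{DECLARE}(\{(P,Q)\},2)$, of length linear in their total length, that holds on a well-formed trace iff some selected record has the value given by $\theta$.*

*Proof.* Suppose first that $Q$ is `precedence`, `succession`, `alt-precedence` or `alt-succession`. The formula $p_i=a_{i,1}\vee a'_{i,0}$ holds exactly once in each record: before $\#$ if $v_i=1$, and after $\#$ otherwise.

Start at the $\#$ of a record with value $v$. If $v_i=0$, the remaining occurrences of $p_i$ and $\mathit{close}$ spell a word in $(p_i\,\mathit{close})^+$, so $Q(p_i,\mathit{close})$ holds. If $v_i=1$, they begin with $\mathit{close}$, so it fails. We can therefore take

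$$\mathrm{Look}(\theta,\eta)=F^P\Big(\#\wedge\eta\wedge\bigwedge_i\big(\theta_i\leftrightarrow\neg Q(p_i,\mathit{close})\big)\Big).$$

Otherwise $P$ is `alt-response` or `alt-precedence`. Let

$$\delta=(\#\wedge\neg\eta)\vee\bigvee_i\big((a_{i,0}\wedge\theta_i)\vee(a_{i,1}\wedge\neg\theta_i)\big).$$

This formula holds only strictly inside records. It holds somewhere in a record iff that record is unselected or its value differs from $\theta$. Both $\texttt{alt-response}(A_0,\delta)$ and $\texttt{alt-precedence}(\delta,\mathit{close})$ say that $\delta$ holds somewhere in every record. Negate the one that uses $P$. ∎

### 5.2 The size of pastifications

*Proof of the size bounds in Theorem 1(2) and (3).* For item 2, take $\mathrm{Look}((\rho_1,\dots,\rho_m),\top)$ with a single opener. For each nonempty $V\subseteq\{0,1\}^m$, let $w_V$ list one record for each element of $V$. Extend $w_V$ by the actions $r_i$ with $v_i=1$, followed by $\mathit{end}$. The result satisfies the formula iff $v\in V$. We obtain $2^{2^m}-1$ pairwise separated traces, so Fact 2 gives size at least $2^m$.

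For item 3, let $(P,Q)$ be any pair, let $p_1,\dots,p_m$ be actions, and take

$$F^P\Big(\#\wedge\bigwedge_i(p_i\leftrightarrow F^Qr_i)\Big).$$

Encode $v$ by the single position $\{\#\}\cup\{p_i:v_i=1\}$. The same argument applies. ∎

The linear dependence of the exponent on the depth cannot be avoided.

**Proposition 1.** *For all $m\ge2$ and $h\ge1$ there is a formula of depth $h+3$ and length $O(mh)$, over $O(mh)$ actions and using only `existence`, whose pastifications over simple traces have size at least $m^h$.*

*Proof.* A tree of height 0 is written as one of the actions $\mathit{zero}$ and $\mathit{one}$. A tree of height $l$ is written $T_1c_{l,1}\cdots T_mc_{l,m}$, where the $T_j$ are trees of height $l-1$. Write $F$ for `existence`, and define

$$\psi_{h+1}=\top,\qquad\psi_l=F\Big(\psi_{l+1}\wedge\bigvee_j(c_{l,j}\wedge Fr_{l,j})\Big),$$
$$\varphi=F\big(\mathit{one}\wedge\psi_1\wedge\neg F(\mathit{zero}\wedge\psi_1)\big).$$

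Extend a tree of height $h$ by $r_{h,j_h}\cdots r_{1,j_1}$, which names a path from its root to a leaf. By downward induction on $l$, the formula $\psi_l$ holds exactly up to the occurrence of $c_{l,j_l}$ on that path. So $\varphi$ holds iff the named leaf is $\mathit{one}$. The $2^{m^h}$ trees are thus pairwise separated, and Fact 2 applies. ∎

### 5.3 Realizability

*Proof of 2EXPTIME-completeness in Theorem 1(2).* Membership follows by solving the game on the doubly exponential DFA of an LTLf formula [8].

For hardness we use alternating exponential space, which equals 2EXPTIME [4]. Fix a machine with binary branching. On a given input, its configurations are words of length $2^k$ over a fixed alphabet $\Delta$, where $k$ is polynomial in the input length. Cells are indexed modulo $2^k$.

In each step the existential player supplies a bit $e$ and the universal player a bit $b$. Only the bit of the owner of the configuration has an effect. The new content of a cell is $f_{e,b}(\delta_{-1},\delta_0,\delta_1)$, where the arguments are the old contents of its left neighbour, itself and its right neighbour. Halting configurations do not change. The input is accepted iff the existential player can force an accepting symbol to appear. Otherwise the universal player has a positional strategy that prevents this.

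*Actions.* The value of a record encodes a cell index and a symbol, using $m=k+O(1)$ bits. The openers are an ordinary opener and eight *separators* $s_{\pi,e,b}$, with $\pi,e,b\in\{0,1\}$. Let $B_\pi$ be the set of separators with first index $\pi$, and let $B=B_0\cup B_1$. Environment owns the actions $u_0$, $u_1$ and $\mathit{check}$. Controller owns the record actions, the query actions and $\mathit{end}$.

Records before the first separator form round 0, and the $t$-th separator opens round $t$. Let $C_0$ be the initial configuration, and obtain $C_t$ from $C_{t-1}$ using the bits $e,b$ of the $t$-th separator. A record of round $t$ is *true* if it describes a cell of $C_t$ correctly, and *false* otherwise.

*Format.* Let $\mathrm{Form}$ be the conjunction of the following formulas of depth 1.

1. $\texttt{existence}(\mathit{end})$, $\texttt{chain-precedence}(\neg\mathit{end},\top)$ and $\texttt{existence}(\mathit{close})$.
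2. $\texttt{alt-succession}(A_i,A_j)$ for all $i<j$, and $\texttt{alt-succession}(a_{i,1}\vee a'_{i,0},\mathit{close})$ for $1\le i\le m$.
3. $\texttt{neg-succession}(\bigvee_ir_i,\bigcup_iA_i)$.
4. $\rho_i\leftrightarrow\texttt{response}(a_{i,0},a_{i,1})$ for $1\le i\le m$.
5. $\texttt{alt-precedence}(B_0,B_1)$ and $\texttt{alt-response}(B_0,B_1\vee\mathit{end})$.
6. $\texttt{chain-precedence}(u_b,s_{\pi,e,b})$ for every separator.
7. $\texttt{neg-succession}(\mathit{check},A_0)$.

The first part of item 2 puts the projection to record actions in $(A_0\cdots A_{2m+2})^*$. Its second part makes the two halves of each record agree. Items 1–3 therefore say that the trace is well formed. Item 4 says that the query equals the value of the last record. Item 6 makes each separator copy Environment's latest bit, and item 7 forbids opening a record after $\mathit{check}$.

By item 5, separators alternate between $B_0$ and $B_1$. The filter $\eta=\neg(F^QB_0\leftrightarrow F^QB_1)$ thus selects the records followed by exactly one separator, that is, those of the last round but one.

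*Specification.* Read the query as a pair $(j,\sigma)$. There are query formulas of polynomial length for each of the following:

- $\mathrm{Init}$, saying that cell $j$ of $C_0$ contains $\sigma$;
- $\mathrm{Acc}$, saying that $\sigma$ is accepting;
- $\mathrm{Sym}_\delta$, saying that $\sigma=\delta$, for $\delta\in\Delta$;
- the bits $\theta^{\iota,\delta}$ of the pair $(j+\iota\bmod2^k,\ \delta)$, for $\iota\in\{-1,0,1\}$ and $\delta\in\Delta$.

Let $\mathrm{Just}$ be the disjunction of $\neg\texttt{existence}(B)\wedge\mathrm{Init}$ and, over all $e,b,\delta_{-1},\delta_0,\delta_1$, the formulas

$$\texttt{response}(B,\ s_{0,e,b}\vee s_{1,e,b})\ \wedge\ \mathrm{Sym}_{f_{e,b}(\delta_{-1},\delta_0,\delta_1)}\ \wedge\bigwedge_{\iota=-1}^{1}\mathrm{Look}(\theta^{\iota,\delta_\iota},\eta).$$

The `response` conjunct says that the last separator, if any, carries the bits $e,b$. Under $\mathrm{Form}$, the formula $\mathrm{Just}$ therefore says that the last record is a true record of round 0, or follows by the transition rule from three records of the preceding round. The specification is

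$$\varphi=\mathit{check}\ \vee\ \big(\mathrm{Form}\wedge\mathrm{Just}\wedge(\texttt{existence}(\mathit{check})\vee\mathrm{Acc})\big).$$

It belongs to $\mathrm{DECLARE}(\{(P,Q)\},2)$ and is computable in polynomial time.

*Accepted inputs.* If Environment begins with $\mathit{check}$, then $\varphi$ holds at once. Otherwise Controller lists a true record for each of the $2^k$ cells, round after round. Each new round starts with the separator of the required parity that carries the bit of a winning existential strategy and Environment's latest bit.

Controller opens no further record once an accepting record has been written or $\mathit{check}$ has occurred. One of these eventually happens. Controller then completes any open record, writes the value of the last record as the query, and plays $\mathit{end}$. The last record is true and the preceding round, if any, is complete. Hence this prefix satisfies $\varphi$.

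*Rejected inputs.* Environment keeps playing $u_b$, where $b$ is the bit of a winning positional universal strategy at the current configuration. As soon as Controller completes a false record, Environment switches to $\mathit{check}$.

Suppose that some prefix satisfies $\varphi$. It does not begin with $\mathit{check}$, so it satisfies $\mathrm{Form}$ and $\mathrm{Just}$. By item 7, no record follows a false one, so all records except possibly the last are true. By $\mathrm{Just}$, the last is true as well. Hence $\mathit{check}$ has not occurred, and $\mathrm{Acc}$ holds. Some $C_t$ therefore contains an accepting symbol. By item 6, the sequence $C_0,\dots,C_t$ follows the universal strategy, which is a contradiction. ∎

## 6 Conclusions

We have classified the nestings of DECLARE patterns, with Boolean connectives allowed in arguments. At any fixed depth, tame pairs preserve polynomial pastification over simple traces and singly exponential synthesis. Every other pair restores the full complexity of LTLf realizability. Since EXPTIME differs from 2EXPTIME, the separation is unconditional. The assumption of one action per instant, which pastification of unnested DECLARE does not need, gives an exponential saving for tame nesting.

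Two questions remain open. Our construction uses sharing, and we do not know whether formulas with an outer `alt-succession` have pastifications of polynomial length. It would also be interesting to characterize algebraically the tame pairs of an arbitrary catalogue of patterns.
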